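# Optimal Noise Dependence for Hybrid Certificates via Coupled Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid randomized smoothing certifies a text–image classifier by corrupting the two modalities independently. We ask how much more can be certified when both noise distributions are kept and only their dependence is changed. For uniform and absorbing token noise, independence is never optimal when its certificate is nonzero. In low dimension, dependence can remove the entire cost of the text attack, and we give nearly matching necessary and sufficient conditions for this. In high dimension, we determine the best possible gain with its leading constant. For fixed text length and image dimension $D$, it has order $D^{-1/2}$ for absorbing noise and, outside finitely many confidence levels, order $D^{-1}$ for uniform noise. When text length is proportional to $D$, the optimum is approached by Gaussian copulas between the number of corrupted tokens and the norm of the image noise.

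## 1 Introduction

Randomized smoothing (RS) turns the average prediction of a classifier under noise into a robustness guarantee (Cohen et al., 2019). Delattre et al. (2026) extend it to adversaries that edit tokens and perturb an image at the same time. They solve the joint Neyman–Pearson (NP) problem for a product of discrete and Gaussian noise, and observe that the two unimodal certificates do not compose.

Their certificate is tight for that noise, but the product structure is a design choice. A denoiser is trained for a particular Gaussian distribution, and a text model tolerates a particular corruption rate. Neither requirement says how the two noises should be drawn together. We therefore ask: *among all ways of coupling the same text noise with the same image noise, which gives the best joint certificate, and can it restore composition?*

Dependence has two competing effects. It can supply more image noise on the draws where that noise is most useful. It also lets the worst-case classifier use one modality to interpret the other. We compute the balance between them, with three contributions.

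- **Strict improvement over independent noise.** Every nonzero hybrid certificate for uniform or absorbing noise can be improved without changing either marginal (Proposition 4.1).

- **A threshold for lossless composition.** For any text kernel, the joint certificate can equal the image-only certificate if a $\chi^2_{D+2}$ tail is at most the kernel's Doeblin coefficient. The same condition with $\chi^2_D$ is necessary (Section 4.1).

- **The optimal gain in high dimension.** We find the leading term of the gain for all text lengths $L=O(D)$ (Section 4.2). The upper bounds also cover couplings that vary with the input.

## 2 Related Works

**Randomized Smoothing.** Tight certificates are known for Gaussian noise (Cohen et al., 2019) and discrete noise (Lee et al., 2019; Chen et al., 2025). The hybrid certificate of Delattre et al. (2026) is our baseline. In the language of Dong et al. (2022), it is a tensor product of trade-off functions. Hierarchical smoothing (Scholten et al., 2023) and adaptive smoothing (Lyu et al., 2024) let one stage of noise depend on another. They do not optimize dependence under prescribed marginals.

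**Optimality of Gaussian Noise.** The closest optimality result is that of Wei et al. (2026). Under a second-moment constraint, they show that Gaussian noise is asymptotically optimal in a high-privacy regime, without a convergence rate. They average over rotations and use threshold tests with a radial correction, and we use both devices. Our constraint is different, since the Gaussian marginal is fixed, and our results identify the vanishing gap exactly.

**Couplings with Fixed Marginals.** Minimizing information over couplings of two channels underlies the information decomposition of Bertschinger et al. (2014). Zhang et al. (2024) use copula perturbations to control composed privacy loss. Andersson et al. (2025) correlate releases of a single query so that they compose without loss. Jia et al. (2026) couple initial noises in diffusion models. To our knowledge, the optimal coupling for a joint discrete–continuous threat has not been studied.

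## 3 From Product Kernels to Couplings: What the Marginals Leave Free

**Inputs and Noise.** An input is $x=(x_1,x_2)\in\mathcal V^L\times\mathbb R^D$, with $\mathcal V$ finite. A pair $(x,x')$ is *admissible* if the texts differ in at most $d$ positions and $\|x_2-x_2'\|_2\le\epsilon$. Here $1\le d\le L$ and $\epsilon>0$. We measure images in units of the noise level $\sigma$, so the radius becomes $\mu=\epsilon/\sigma$. We write $\varphi,\Phi$ for the standard normal density and CDF.

A text kernel $p_1(\cdot\mid x_1)$ has finitely many outputs. The two *standard kernels* corrupt each token independently with probability $\beta\in(0,1)$:

- The *absorbing* kernel substitutes a mask symbol outside $\mathcal V$.
- The *uniform* kernel substitutes a uniformly chosen different token. For it we assume $|\mathcal V|\ge3$ and $\beta<1-1/|\mathcal V|$.

**Certificates.** For a smoothing kernel $K$, write $K_xh$ for the mean of $h$ at input $x$. The *risk* of a test $0\le h\le1$ at a pair $(x,x')$ is $\lambda K_x(1-h)+K_{x'}h$. Let $\Omega_K(\lambda)$ be its infimum over tests and admissible pairs, and set

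$$V_K(p)=\sup_{\lambda\ge0}\{\Omega_K(\lambda)-\lambda(1-p)\}.\tag{1}$$

A classifier with clean smoothed score $p_A$ has score at least $V_K(p_A)$ after any admissible attack. This is the best convex certificate valid at every input, and it is the notion of certificate used throughout. By the NP lemma, the minimal risk between densities $k$ and $k'$ is $\int\min(\lambda k,k')$.

**The Independent Certificate.** Write $\Omega_0,V_0$ for independent text and image noise. For a standard kernel, the worst pair is the *canonical pair*: the first $d$ tokens differ and $x_2'-x_2=\mu e_1$.

Let $y$ denote the first $d$ noisy tokens, with laws $P$ under $x$ and $Q$ under $x'$. Put $G=Z_2-x_2$, where $(Z_1,Z_2)$ is the noisy input. The optimal test is $h_0=\mathbf 1\{G_1\le a_y\}$, where

$$a_y=\frac\mu2+\frac1\mu\log\frac{\lambda P(y)}{Q(y)},\qquad b_y=a_y-\mu.$$

If $p_A<1$ and $V_0(p_A)>0$, then (1) has a unique maximizer $\lambda>0$, and

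$$p_A=\sum_yP(y)\Phi(a_y),\qquad V_0(p_A)=\sum_yQ(y)\Phi(b_y).\tag{2}$$

This is the certificate of Delattre et al. (2026). It is optimal for the product kernel, but gives no information about other joint laws with the same marginals.

## 4 Coupled Randomized Smoothing

A *coupled kernel* is any kernel whose marginals at every $x$ are $p_1(\cdot\mid x_1)$ and $\mathcal N(x_2,I_D)$. Let $V^\star$ and $\Omega^\star$ be the suprema of $V_K$ and $\Omega_K$ over coupled kernels.

For a standard kernel, let $N\sim\mathrm{Bin}(L,\beta)$ count the corrupted tokens, and let $S=\|G\|^2\sim\chi^2_D$. A coupling $\pi$ of $N$ and $S$ defines a *radial kernel*: draw $(N,S)\sim\pi$, then draw the corrupted positions, their replacements and the direction of $G$ uniformly and independently. Lemma A.1 shows that radial kernels suffice.

**Why Independent Noise Is Not Optimal.** A small change of coupling affects the risk of $h_0$ at first order. Adapting the test to the new coupling recovers only a second-order amount. We show that some first-order change is always available.

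**Proposition 4.1 (Strict improvement).** *For either standard kernel, all $L\ge d$ and $D\ge1$, and every $p_A<1$ with $V_0(p_A)>0$, we have $V^\star(p_A)>V_0(p_A)$.*

The proof is in Appendix A.3.

### 4.1 Lossless Composition

A half-space classifier that ignores the text shows that $V_K(p_A)\le\Phi(\Phi^{-1}(p_A)-\mu)$. We call $K$ *lossless* at $(p_A,\mu)$ if equality holds. Whether this is possible is governed by the Doeblin coefficient (see Makur and Singh, 2024),

$$\beta_\star=\sum_{z_1}\min_{x_1}p_1(z_1\mid x_1).$$

It equals $\beta^L$ for absorbing noise and $(\beta|\mathcal V|/(|\mathcal V|-1))^L$ for uniform noise.

**Theorem 4.2 (Lossless composition).** *Let $p_1$ be any text kernel. Suppose $a=\Phi^{-1}(p_A)$ lies in $(0,\mu)$, and put $z=\min(a,\mu-a)$.*

1. *If $\mathbb P(\chi^2_{D+2}>z^2)\le\beta_\star$, a lossless coupled kernel exists, even for $d=L$.*
2. *If $D\ge2$ and a lossless coupled kernel exists, even for $d=1$, then $\mathbb P(\chi^2_D>z^2)\le\beta_\star$.*

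The proof is in Appendix A.2. The assumption on $a$ says that the clean score exceeds $1/2$ and the certified score is below $1/2$.

**A Stronger Form of Non-Composability.** Let $\tau=\Phi(a-\mu)$. Part 2 implies $\beta_\star>2\Phi(-z)\ge1-p_A+\tau$. Under independent noise, replacing the whole text while keeping the image then leaves a score of at least $\beta_\star-(1-p_A)>\tau$. So no coupling makes even one token edit free unless the text-only certificate already covers every text.

### 4.2 Optimal Gain in High Dimension

We begin with a finite-dimensional bound that needs no symmetry of the text noise.

**Proposition 4.3 (Universal bound).** *For any text kernel and $D\ge3$, let $\varepsilon_D=(2D-2)^{-1/2}$. If $p_A+\varepsilon_D\le1$, then $V^\star(p_A)\le V_0(p_A+\varepsilon_D)+\varepsilon_D$.*

The proof is in Appendix A.1.

For the standard kernels we can compute the gain. Take $\lambda$ from (2). From now on, sums over $y$ run over $P(y)Q(y)>0$. Let $i=i(y)$ and $j=j(y)$ be the Hamming distances from $y$ to the clean and attacked tokens. Define

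$$\omega_y=\lambda P(y)\varphi(a_y)=Q(y)\varphi(b_y),\qquad s_L=\sqrt{L\beta(1-\beta)},$$

$$\kappa=\sum_y\omega_y\big[a_y(i-d\beta)-b_y(j-d\beta)\big],\qquad A=\frac1\mu\sum_y\omega_y(j-i)^2.$$

Let $M\sim\mathrm{Bin}(L-d,\beta)$ and $r_i(n)=\mathbb P(M=n-i)/\mathbb P(N=n)$. For $\alpha:\{0,\dots,L\}\to\mathbb R$, put

$$w(n)=\sum_y\omega_y\big[a_yr_i(n)-b_yr_j(n)\big],\qquad 
\mathcal E(\alpha)=\frac1\mu\sum_y\omega_y\,\mathbb E\big(\alpha(M+j)-\alpha(M+i)\big)^2.$$

Then $\kappa=\operatorname{Cov}(N,w(N))$. Finally, let $\Sigma_\rho$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho$.

**Theorem 4.4 (Optimal gain from dependence).** *Fix a standard kernel, $d$, $\mu$, and $p_A<1$ with $V_0(p_A)>0$. Let $\Gamma=V^\star(p_A)-V_0(p_A)$, and let $D\to\infty$.*

*(a) Suppose $L$ is fixed. For absorbing noise, with $b=\Phi^{-1}(V_0(p_A)/\beta^d)$,*

$$\sqrt{2D}\,\Gamma\to C_L^{\rm abs}:=\frac{\mu\varphi(b)}{\binom Ld}\sum_{n=d}^L\binom{n-1}{d-1}\varphi\big(\Phi^{-1}(\mathbb P(N\ge n))\big).$$

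*For uniform noise,*

$$2D\,\Gamma\to C_L:=\max_\alpha\Big\{\operatorname{Cov}(\alpha(N),w(N))-\tfrac12\mathcal E(\alpha)\Big\}.$$

*(b) Suppose $L\to\infty$ and $L/D\to0$. Then $s_L\sqrt{2D}\,\Gamma\to\kappa$ for absorbing noise, and $2D\,\Gamma\to\kappa^2/(2A)$ for uniform noise.*

*(c) Suppose $\sqrt{2D}/s_L\to\theta\in(0,\infty)$. For both kernels, $2D\,\Gamma\to\sup_{|\rho|<1}H_\theta(\rho)$, where*

$$H_\theta(\rho)=\theta\kappa\rho-\frac{\rho^2}{2\mu}\sum_y\omega_y\,\xi_y^\top\Sigma_\rho^{-1}\xi_y,\qquad \xi_y=\big(\theta(j-i),\ b_y^2-a_y^2\big)^\top.$$

*All these limits are positive if $\kappa\ne0$. This always holds for absorbing noise, and it holds for all but finitely many $p_A$ for uniform noise.*

The proof is in Appendix A.4. The two terms of $H_\theta$ are the two effects described in the introduction. The first is the benefit of correlation against the fixed test $h_0$. The second is what the worst-case classifier recovers by exploiting it.

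**Why the Two Kernels Differ.** With masks, the corruption count can be read from the output and does not depend on the input. It can therefore be tied strongly to $S$. With uniform replacement, the count depends on which text was the input, so strong dependence on $S$ would reveal that text. This parallels the theorem of Basu (1955), by which a complete sufficient statistic is independent of every ancillary one.

### 4.3 Implementation of the Lossless Kernel

Let $m=\mathbb P(\chi^2_{D+2}>z^2)\le\beta_\star$ and $\nu=\beta_\star^{-1}\min_{x_1}p_1(\cdot\mid x_1)$.

1. **Draw the image noise.** Sample $G\sim\mathcal N(0,I_D)$ and set $Z_2=x_2+G$.
2. **Draw the text.** With probability $\min\{1,e^{(\|G\|^2-z^2)/2}\}$, sample $Z_1\sim\nu$. Otherwise sample $Z_1$ from $(p_1(\cdot\mid x_1)-m\nu)/(1-m)$.
3. **Certify.** If a lower confidence bound on the smoothed score is at least $p_A$, certify the score $\Phi(a-\mu)$ against the joint attack.

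The target $(p_A,\mu)$ determines the kernel and must be fixed before sampling. Each sample costs one model evaluation, as with independent noise.

## 5 Numerical Illustrations

The following values are evaluations of our formulas, and involve no trained model.

**Few Continuous Features.** We use absorbing noise, $p_A=0.9995$, and the decision threshold $\tau=4.6\times10^{-5}$ used by Delattre et al. (2026). Both rows satisfy the sufficient condition of Theorem 4.2, so the coupled radius is optimal.

| $D$ | $L=d$ | $\beta$ | $m$ | $\beta_\star$ | Independent radius | Coupled radius |
|---|---|---|---|---|---|---|
| 1 | 3 | 0.25 | 0.0127 | 0.0156 | $4.61\sigma$ | $7.20\sigma$ |
| 6 | 2 | 0.50 | 0.212 | 0.250 | $6.44\sigma$ | $7.20\sigma$ |

**Images.** For $D=3\times224^2$, Proposition 4.3 gives $\varepsilon_D<0.0019$. No coupling can do better than raising the clean score by this amount and then raising the certified score by this amount.

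## 6 Conclusion

We treated the dependence between text and image noise as a design variable of hybrid smoothing. For the standard kernels, independent noise can always be improved. With few continuous features and high confidence, coupling can eliminate the cost of the discrete attack. In high dimension the gain vanishes, at a rate and with a constant that we determine.

**Limitations.** We compare kernels at equal clean score. Coupling preserves the score of every unimodal classifier, but it may change that of a multimodal one. Our upper bounds concern convex certificates valid at all inputs, and do not cover certificates that use further information about the model. The constants in Theorem 4.4 depend on the vocabulary size, which is held fixed. We do not determine the leading term when $L/D\to\infty$.

## Impact Statement

These results indicate when redesigning the joint noise of a certified multimodal system is worthwhile. They provide no guarantee against attacks outside the stated budgets.

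## A Appendix

### A.1 Symmetrization and Proof of Proposition 4.3

The first lemma is a Hunt–Stein averaging argument (see Lehmann and Romano, 2005).

**Lemma A.1 (Symmetrization).** *For every coupled kernel $K$ there is a coupled kernel $\bar K$ with $\Omega_{\bar K}\ge\Omega_K$ under which the law of $(Z_1,G)$ does not depend on $x_2$ and is invariant under orthogonal maps of $G$. For a standard text kernel, $\bar K$ can be taken radial.*

*Proof.* Average the law of $(Z_1,G)$ over $x_2$ in a ball of radius $R$. The resulting densities with respect to counting measure times Gaussian measure lie in $[0,1]$. Along a subsequence $R\to\infty$, they converge weak-* for each of the finitely many texts $x_1$. The limits have the required marginals.

Fix two texts and an image displacement forming an admissible attack, and fix a test written as a function of $(Z_1,Z_2-x_2)$. Its risk is at least $\Omega_K(\lambda)$ for every $x_2$. A ball and its translate by the displacement differ in a vanishing fraction of their volume. Averaging therefore gives the same bound for the limit kernel.

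Risk is linear in the kernel, so we may also average over orthogonal maps. For a standard kernel, average further over permutations of positions and of the vocabulary at each position. This group is transitive on texts, and the stabilizer of a text is transitive on its possible outputs with a given $N$. The result is radial. ∎

**Proof of Proposition 4.3.** Under $\bar K$, the variables $Z_1$ and $G_1$ are independent given $S$. With $\mathsf h$ denoting differential entropy, data processing gives

$$I(Z_1;G_1)\le I(S;G_1)=\mathsf h(\chi^2_D)-\mathsf h(\chi^2_{D-1}).$$

The entropy of a Gamma law has derivative $1-(k-1)\sum_{n\ge0}(k+n)^{-2}$ in its shape $k$. This is at most $1/k$ for $k\ge1$, so the right side is at most $1/(D-1)$.

By Pinsker's inequality, the law of $(Z_1,G_1)$ is within $\varepsilon_D$ of the product law in total variation, at every input. The optimal test for independent noise uses only these variables. Hence

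$$\Omega^\star(\lambda)\le\Omega_0(\lambda)+(1+\lambda)\varepsilon_D.\tag{3}$$

Substituting into (1) proves the claim. ∎

We will also use a standard fact.

**Radial monotonicity.** If $k,k'\ge0$ are integrable and radially nonincreasing, then $\int\min(k(g),k'(g-\Delta))\,dg$ is nonincreasing in $\|\Delta\|$. Indeed, the layer-cake formula writes it as an integral of volumes of intersections of two balls.

### A.2 Proof of Theorem 4.2

Let $b=a-\mu$ and $\lambda=\varphi(b)/\varphi(a)$. Write $\varphi_D$ for the Gaussian density on $\mathbb R^D$. The image-only risk is

$$\Omega_{\rm im}(\lambda)=\int\min\big(\lambda\varphi_D(g),\varphi_D(g-\mu e_1)\big)\,dg.$$

We have $\Omega_K\le\Omega_{\rm im}$ everywhere, and this $\lambda$ is the unique maximizer in (1) for $\Omega_{\rm im}$. Thus $K$ is lossless exactly when $\Omega_K(\lambda)=\Omega_{\rm im}(\lambda)$.

**Step 1: Sufficiency.** Put $k(g)=\min(\varphi_D(g),\varphi_D(ze_1))$. Then

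$$\int k=\mathbb P(\chi^2_D>z^2)+\operatorname{vol}\{\|g\|\le z\}\,\varphi_D(ze_1)=\mathbb P(\chi^2_{D+2}>z^2)=m.$$

So the kernel of Section 4.3 has the correct marginals. At every input its density is at least $\nu(z_1)k(z_2-x_2)$. By radial monotonicity,

$$\Omega_K(\lambda)\ge\int\min\big(\lambda\varphi_D(g),\ \varphi_D(g-\mu e_1),\ \min(\lambda,1)\varphi_D(ze_1)\big)\,dg.$$

By the choice of $z$, the third entry equals $\lambda\varphi_D(ae_1)=\varphi_D(be_1)$. Since $0<a<\mu$, it dominates the first entry when $g_1\ge a$ and the second when $g_1\le a$. It can therefore be dropped, which leaves $\Omega_{\rm im}(\lambda)$.

**Step 2: Necessity.** Symmetrize a lossless kernel, and let $k_{x_1}(z_1\mid s)$ be the law of the noisy text given $S=s$. The test $\mathbf 1\{G_1\le a\}$ has risk $\Omega_{\rm im}(\lambda)$. It is therefore optimal for displacement $\mu e_1$ and any texts $x_1,x_1'$ at distance at most one.

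For $D\ge2$, the pair $(G_1,S)$ has positive density on $\{(t,s):s>t^2\}$. Optimality gives, almost everywhere on this set,

$$(t-a)\Big[e^{\mu(t-a)}k_{x_1'}(z_1\mid s-2\mu t+\mu^2)-k_{x_1}(z_1\mid s)\Big]\ge0.$$

Let $t\to a$ from both sides, avoiding a null set. Translations are continuous in $L^1_{\rm loc}$, so

$$k_{x_1'}(z_1\mid s+b^2-a^2)=k_{x_1}(z_1\mid s)\quad\text{for almost every }s>a^2.$$

This also holds when the two texts coincide. Comparing the pairs $(x_1,x_1')$, $(x_1',x_1')$ and $(x_1,x_1)$ gives $k_{x_1}=k_{x_1'}$ almost everywhere on both $s>a^2$ and $s>b^2$.

Any two texts are joined by single edits. Hence $\mathbb P(Z_1=z_1,\,S>z^2)$ does not depend on the input, and is at most $\min_{x_1}p_1(z_1\mid x_1)$. Summing over $z_1$ finishes the proof. ∎

### A.3 Smooth Couplings and Proof of Proposition 4.1

Consider a radial kernel $\pi$ at the canonical pair. Let $M$ count corruptions outside the attacked positions, and let $B=\|G\|^2-G_1^2$. Expectations without a subscript refer to independent noise.

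Let $F_s$ be the CDF of one coordinate of a uniform point on the sphere of squared radius $s$. Given $(N,S)=(n,s)$ at the clean input, $y$ has law $P(y)r_i(n)$, we have $M=n-i$, and $G_1$ independently has CDF $F_s$. The same holds at the attacked input with $Q$, $j$ and $G_1-\mu$. Thus $h_0$ has risk $\mathbb E_\pi\psi(N,S)$, where

$$\psi(n,s)=\sum_y\big[\lambda P(y)r_i(n)(1-F_s(a_y))+Q(y)r_j(n)F_s(b_y)\big],\qquad \mathbb E\psi=\Omega_0(\lambda).\tag{4}$$

We call a function of $(n,s)$ *additive* if it is a function of $n$ plus a function of $s$. Its mean is then the same under all couplings.

**Lemma A.2 (Risk of a smooth coupling).** *Fix $0<c_0<c_1$. Let $\pi$ have density $c(n,s)\in[c_0,c_1]$ with respect to the independent law. Suppose $c$ is $\ell$-Lipschitz in $s$ and, for uniform noise, also in $n$. If $\ell$ and at least one of $\|c-1\|_\infty$ and $1/D$ are small enough, then*

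$$\Omega_\pi(\lambda)=\mathbb E_\pi\psi-\frac1{2\mu}\sum_y\omega_y\,\mathbb E\frac{(c(T_y')-c(T_y))^2}{c(T_y)}+O(\ell^3),$$

*where $T_y=(M+i,B+a_y^2)$ and $T_y'=(M+j,B+b_y^2)$. The constants do not depend on $L$ or $D$.*

*Proof.* Where $P(y)Q(y)=0$, the test $h_0$ is optimal. For any other $y$, fix $M$ and $B$. The two weighted densities at $G_1=t$ are

$$k(t)=\lambda P(y)\varphi(t)\,c(M+i,B+t^2),\qquad k'(t)=Q(y)\varphi(t-\mu)\,c(M+j,B+(t-\mu)^2).$$

Write $\log(k'/k)=\mu(t-a_y)+e(t)$. Since $i=j$ for absorbing noise, both kernels satisfy

$$|e(t)|\le(\ell/c_0)\big(d+|2\mu t-\mu^2|\big).$$

So $h_0$ can disagree with the optimal test only where $|t-a_y|=O(\ell)$. On that window,

$$k'(t)-k(t)=\omega_yc(T_y)\big[\mu(t-a_y)+e(a_y)\big]+O(\ell^2).$$

The excess risk of $h_0$ is therefore

$$\int_{t\le a_y}(k'-k)_++\int_{t>a_y}(k-k')_+=\frac{\omega_yc(T_y)e(a_y)^2}{2\mu}+O(\ell^3).$$

As $e(a_y)=(c(T_y')-c(T_y))/c(T_y)+O(\ell^2)$, the formula holds at the canonical pair.

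It remains to show that this pair is worst. For $\ell\le c_0/2$, the function $c(n,s)e^{-s/2}$ is nonincreasing in $s$. By radial monotonicity, the worst displacement has length $\mu$.

For $d'<d$ edits, the independent risk is strictly larger than $\Omega_0(\lambda)$, because the almost surely unique optimal test for $d$ edits depends on every attacked token. By the expansion just proved and the total variation bound of Appendix A.1, coupling changes the risk for $d'$ edits by $O(\ell^2+\min(\|c-1\|_\infty,D^{-1/2}))$. The same holds for $d$ edits, so the strict ordering persists. ∎

**Proof of Proposition 4.1.** We first show that $\psi$ is not almost everywhere additive. Note that $F_s(t)\to1/2$ as $s\to\infty$.

For absorbing noise, $\psi(n,s)=r_d(n)\Psi(s)$ with $r_d$ nonconstant. The function $\Psi$ tends to $\beta^d(1+\lambda)/2$, while its mean is $\Omega_0(\lambda)<\beta^d\min(1,\lambda)$. So $\Psi$ is nonconstant too, and the product is not additive.

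For uniform noise, $\psi(n,s)\to(1+\lambda)/2$ for every $n$. Additivity would force $\psi$ not to depend on $n$. But when $N=0$ the noisy tokens equal the input, so

$$\mathbb E\psi(0,S)=\lambda\big(1-\Phi(\max_ya_y)\big)+\Phi(\min_yb_y)<\mathbb E\psi(N,S).$$

In both cases, there are a centered $\alpha(N)$ and a centered bounded Lipschitz $\chi(S)$ with $\mathbb E[\alpha\chi\psi]>0$. For small $t>0$, the density $c=1+t\alpha\chi$ defines a coupling. Lemma A.2 gives

$$\Omega_\pi(\lambda)=\Omega_0(\lambda)+t\,\mathbb E[\alpha\chi\psi]+O(t^2)>\Omega_0(\lambda).$$

Now apply (1). ∎

### A.4 Proof of Theorem 4.4

We first collect some expansions. Set

$$\delta=(2D)^{-1/2},\qquad u=(N-L\beta)/s_L,\qquad v=\delta(S-D).$$

Both $u$ and $v$ have mean zero, variance one, and bounded moments of each order. By marginal tail bounds, under every coupling the event $\max(|u|,|v|,|G_1|)>\log D$ has probability smaller than any power of $D$. Pointwise expansions in $\delta$ are made outside this event, and $\tilde O$ hides powers of $\log D$.

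On compact sets, the density of $F_D$ is $\varphi+O(\delta^2)$. Also $F_S(t)=F_D(t/\sqrt{1+2\delta v})$. For bounded $t$ and a fixed smooth function $q$, it follows that

$$\begin{aligned}F_S(t)&=F_D(t)-\delta v\,t\varphi(t)+\delta^2v^2q(t)+\tilde O(\delta^3),\\ F_S'(t)&=\varphi(t)\big(1+\delta v(t^2-1)\big)+\tilde O(\delta^2).\end{aligned}\tag{5}$$

In falling factorials, $r_i(n)=(n)_i(L-n)_{d-i}\big/\big((L)_d\,\beta^i(1-\beta)^{d-i}\big)$. So $r_i$ is bounded, and Taylor expansion at $n/L=\beta$ gives

$$r_i(N)=1+\frac{u(i-d\beta)}{s_L}+O\Big(\frac{1+u^2}L\Big).\tag{6}$$

Insert these into (4) and cancel additive terms. Uniformly in $\pi$,

$$\mathbb E_\pi\psi-\Omega_0=\delta\,\mathbb E_\pi[v\,w(N)]+\tilde O(\delta^2),\tag{7}$$

$$\mathbb E_\pi\psi-\Omega_0=\frac\delta{s_L}\big(\kappa\,\mathbb E_\pi[uv]+o(1)\big)\quad\text{if also }L\to\infty.\tag{8}$$

The upper bounds use tests whose thresholds respond to the unattacked coordinates.

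**Lemma A.3 (Risk of a shifted test).** *Let $\eta_y(m,v)$ be a polynomial of degree at most two in $v$. Suppose its coefficients are $O(1+|m-L\beta|/s_L)$ and its quadratic coefficient is $O(\delta)$. Define*

$$\Lambda(t,\eta)=\delta\eta+\delta^2\big[(t^2-1)v\eta-t^2\partial_v\eta-t\eta^2/2\big].$$

*Uniformly in $\pi$, the test $\mathbf 1\{G_1\le a_y+\delta\eta_y(M,\delta(B-D))\}$ has risk*

$$\mathbb E_\pi\Big[\psi+\sum_y\omega_y\Big(r_j(N)\Lambda\big(b_y,\eta_y(N-j,v)\big)-r_i(N)\Lambda\big(a_y,\eta_y(N-i,v)\big)\Big)\Big]+\tilde O(\delta^3).\tag{9}$$

*Proof.* At the clean input, condition on $N,S,y$. Then $\delta(B-D)=v-\delta G_1^2$. On $|G_1|\le\log D$, the test accepts exactly when $G_1\le t^*$, where

$$t^*=a_y+\delta\eta-\delta^2a_y^2\,\partial_v\eta+\tilde O(\delta^3).$$

Integrating the density in (5) gives $F_S(t^*)-F_S(a_y)=\varphi(a_y)\Lambda(a_y,\eta)+\tilde O(\delta^3)$. At the attacked input, the same calculation applies to $G_1-\mu$ with $b_y$ and $j$. Weighting as in (4) gives (9). ∎

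**Step 1: Reduction to a Single Multiplier.** By (1), $\Gamma\ge(\Omega^\star-\Omega_0)(\lambda)$. Conversely, choose $\lambda_D$ attaining $V^\star(p_A)$ within $D^{-2}$. Since $\Omega^\star\le1$, this sequence is bounded. By (3) and uniqueness of the independent maximizer, $\lambda_D\to\lambda$. Moreover,

$$\Gamma\le(\Omega^\star-\Omega_0)(\lambda_D)+D^{-2}.$$

The estimates below are locally uniform in the multiplier, with continuous coefficients. We may therefore prove both bounds for $\Omega^\star-\Omega_0$.

**Step 2: Fixed Length, Absorbing Noise.** Here

$$w(N)=\frac{\mu\varphi(b)}{\binom Ld}\binom Nd=\frac{\mu\varphi(b)}{\binom Ld}\sum_{n=d}^L\binom{n-1}{d-1}\mathbf 1\{N\ge n\}.$$

Choose $t$ with $1-\Phi(t)=\mathbb P(N\ge n)$. By the central limit theorem,

$$\mathbb E_\pi[v\mathbf 1\{N\ge n\}]\le\mathbb E(v-t)_++t\,\mathbb P(N\ge n)\to\varphi(t).$$

Together with (7), this proves the upper bound.

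For the lower bound, take standard normals $W,W'$ with correlation $\rho\in(0,1)$, and realize $N$ as a nondecreasing function of $W'$. The function $\chi(n,t)=\mathbb P(N=n\mid W=t)/\mathbb P(N=n)$ is bounded and Lipschitz in $t$. Set

$$c(n,S)=1+\rho\big(\chi(n,v)-\mathbb E\chi(n,v)\big).$$

This has the correct marginals, is eventually at least $(1-\rho)/2$, and is $O(\delta)$-Lipschitz in $S$. By Lemma A.2 and (7),

$$(\Omega_\pi-\Omega_0)/\delta\to\rho^2\,\mathbb E[W'w(N)]=\rho^2C_L^{\rm abs}.$$

Let $\rho\uparrow1$.

**Step 3: Fixed Length, Uniform Noise.** Define $\nabla\alpha(y,m)=\alpha(m+j)-\alpha(m+i)$. For a family $\gamma_y(m)$, define

$$\nabla^*\gamma(n)=\sum_y\omega_y\big[r_j(n)\gamma_y(n-j)-r_i(n)\gamma_y(n-i)\big].$$

These operators are adjoint: $\mathbb E[\alpha(N)\nabla^*\gamma(N)]=\sum_y\omega_y\mathbb E[\gamma_y(M)\nabla\alpha(y,M)]$.

Since $|\mathcal V|\ge3$, every pair $(i,d)$ with $0\le i\le d$ occurs as $(i(y),j(y))$. So $\nabla$ vanishes only on constants, and $\nabla^*$ maps onto the centered functions. The maximum defining $C_L$ is therefore attained at a centered $\alpha$ satisfying

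$$\nabla^*\nabla\alpha/\mu=w-\mathbb Ew,\qquad \operatorname{Cov}(\alpha,w)=\mathcal E(\alpha)=2C_L.$$

*Lower bound.* Let $\tilde v$ be $v$ clipped at $\pm\log D$ and recentered. Take $c=1+\delta\alpha(N)\tilde v$. By (5), $\mathbb E_\pi\psi-\Omega_0=\delta^2\operatorname{Cov}(\alpha,w)+o(\delta^2)$. Lemma A.2 applies with $\ell=\tilde O(\delta)$ and subtracts $\delta^2\mathcal E(\alpha)/2+o(\delta^2)$. The gain is $\delta^2(C_L+o(1))$.

*Upper bound.* We build a test whose risk is almost the same under every coupling. In Lemma A.3, take

$$\eta_y(m,v)=\gamma_y(m)v+\delta\zeta_y(m)v^2,\qquad \gamma=-\nabla\alpha/\mu.$$

By (5), the integrand in (9) has the form

$$A_0(N)+\delta v\,(w+\nabla^*\gamma)(N)+\delta^2v^2(A_2+\nabla^*\zeta)(N)+\tilde O(\delta^3),$$

where $A_2$ depends on neither $D$ nor $\zeta$. The coefficient of $\delta v$ is the constant $\mathbb Ew$. Choose $\zeta$ with $\nabla^*\zeta=\mathbb EA_2-A_2$. The integrand is then additive up to $\tilde O(\delta^3)$, so we may evaluate it under independence.

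Under independence, weighting by $r_i(N)$ turns $N-i$ into $M$. Since $\mathbb Ev^2=1$ and $a_y-b_y=\mu$, the risk equals

$$\Omega_0+\frac{\mu\delta^2}2\sum_y\omega_y\,\mathbb E\gamma_y(M)^2+\tilde O(\delta^3)=\Omega_0+\delta^2C_L+\tilde O(\delta^3).$$

This completes (a).

**Step 4: Proportional Length, Upper Bound.** Take any sequence of couplings, and pass to a subsequence with $\mathbb E_\pi[uv]\to\rho\in[-1,1]$. For fixed vectors $k_y\in\mathbb R^2$, use

$$\eta_y(m,v)=k_{y,1}\,\frac{m-(L-d)\beta}{s_L}+k_{y,2}\,v.$$

Write $X=(u,v)^\top$. By (6), the term multiplying $\omega_y$ in (9) is

$$\delta^2\Big[(\xi_y^\top X)(k_y^\top X)-\xi_y^\top k_y+\frac\mu2(k_y^\top X)^2\Big]$$

up to $o(\delta^2)$ in mean. With (8), this gives

$$\limsup\frac{\Omega_\pi-\Omega_0}{\delta^2}\le\theta\kappa\rho+\sum_y\omega_y\Big[\xi_y^\top(\Sigma_\rho-I)k_y+\frac\mu2k_y^\top\Sigma_\rho k_y\Big].$$

For $|\rho|<1$, the infimum over $(k_y)$ is $H_\theta(\rho)$, because

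$$(\Sigma_\rho-I)\Sigma_\rho^{-1}(\Sigma_\rho-I)=\rho^2\Sigma_\rho^{-1}.\tag{10}$$

As an infimum of affine functions, it is concave on $[-1,1]$. Its endpoint values are therefore at most $\sup_{|\rho|<1}H_\theta(\rho)$.

**Step 5: Proportional Length, Lower Bound.** Fix $|\rho|<1$, and let $c_\rho$ be the density of $\mathcal N(0,\Sigma_\rho)$ relative to $\mathcal N(0,I)$. Choose a smooth compactly supported $\Xi:\mathbb R^2\to[0,1]$ equal to one near the origin. Put $\chi=c_\rho\,\Xi(\cdot/R)^2$. For $t\in(0,1)$, define

$$c_D=1+t\big(\chi-\mathbb E[\chi\mid u]-\mathbb E[\chi\mid v]+\mathbb E\chi\big).$$

Both marginals are exactly correct. By the central limit theorem, $c_D$ and its first derivatives converge uniformly to those of $c_\infty$, the same expression with Gaussian averages. The second derivatives stay bounded.

In the Gaussian limit,

$$\mathbb E[\chi\mid u]=\mathbb E_W\,\Xi\big((u,\rho u+\sqrt{1-\rho^2}\,W)/R\big)^2,$$

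with $W$ standard normal. This lies in $[0,1]$ and has derivative $O(1/R)$. The same holds for $v$, and $\mathbb E\chi\to1$ as $R\to\infty$. For large $R$, we thus have $c_\infty\ge t\chi+(1-t)/2$.

So $c_D$ is eventually a coupling density bounded away from zero, and Lemma A.2 applies with $\ell=O(\delta)$. In the coordinates $(u,v)$, we have $T_y'-T_y=\delta(\xi_y+o(1))$. Using (8),

$$\frac{\Omega_\pi-\Omega_0}{\delta^2}\to\theta\kappa t\,\mathbb E[uv\chi]-\frac1{2\mu}\sum_y\omega_y\,\mathbb E\frac{(\partial_{\xi_y}c_\infty)^2}{c_\infty},$$

where expectations are now standard Gaussian. By Cauchy–Schwarz and the lower bound on $c_\infty$,

$$\mathbb E\frac{(\partial_\xi c_\infty)^2}{c_\infty}\le4t\,\mathbb E(\partial_\xi\sqrt\chi)^2+O\Big(\frac1{(1-t)R^2}\Big).$$

The gradient of $\log c_\rho$ is $(I-\Sigma_\rho^{-1})X$. By (10), as $R\to\infty$ the right side tends to $t\rho^2\xi^\top\Sigma_\rho^{-1}\xi$. Also $\mathbb E[uv\chi]\to\rho$. The limiting gain is thus at least $tH_\theta(\rho)$. Letting $t\uparrow1$ proves (c).

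**Step 6: Intermediate Length.** For absorbing noise, $\kappa=\mu\beta^d\varphi(b)\,d(1-\beta)>0$. Equation (8) and $\mathbb E_\pi[uv]\le1$ give the upper bound in (b). The couplings of Step 5 make $\mathbb E_\pi[uv]$ arbitrarily close to one. They are $O(\delta)$-Lipschitz in $S$, so Lemma A.2 subtracts only $O(\delta^2)=o(\delta/s_L)$. This gives the lower bound.

For uniform noise, $\Gamma$ is nonincreasing in $L$. Indeed, freezing one input token and discarding its output gives a coupled kernel on shorter texts whose certificate is at least as large. Parts (a) and (c) therefore give, for all fixed $\theta$ and $L_0$,

$$\sup_\rho H_\theta(\rho)\le\liminf2D\Gamma\le\limsup2D\Gamma\le C_{L_0}.$$

As $\theta\to\infty$, we have $H_\theta(\kappa/(A\theta))\to\kappa^2/(2A)$. It remains to prove $C_L\le\kappa^2/(2A)+O(1/L)$.

Put $\alpha_0(n)=\kappa n/A$ and $\varrho=w-\mathbb Ew-\nabla^*\nabla\alpha_0/\mu$. Expanding around $\alpha_0$ gives

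$$C_L=\frac{\kappa^2}{2A}+\max_\alpha\Big\{\mathbb E[\alpha\varrho]-\tfrac12\mathcal E(\alpha)\Big\}.\tag{11}$$

The function $\varrho$ is a linear combination of $1,r_0,\dots,r_d$ with coefficients independent of $L$. It is orthogonal to $1$ and $N$. So (6) gives $\mathbb E\varrho^2=O(L^{-2})$.

The Efron–Stein inequality, with $N'\sim\mathrm{Bin}(L-1,\beta)$, gives

$$\operatorname{Var}\alpha(N)\le s_L^2\,\mathbb E\big(\alpha(N'+1)-\alpha(N')\big)^2\le O(L)\,\mathcal E(\alpha).$$

For the last step, write $N'=M+\mathrm{Bin}(d-1,\beta)$. Each increment $\alpha(M+i+1)-\alpha(M+i)$ is the difference of the increments along $(i,d)$ and $(i+1,d)$, both of which appear in $\mathcal E$. By Cauchy–Schwarz, the maximum in (11) is $O(1/L)$. This proves (b).

**Step 7: Positivity.** If $\kappa\ne0$, then $C_L\ge\kappa^2/(2A)>0$ for uniform noise. Also $H_\theta(0)=0$ and $H_\theta'(0)=\theta\kappa\ne0$, so $\sup H_\theta>0$. For absorbing noise, $\kappa$ and $C_L^{\rm abs}$ are positive by their formulas.

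For uniform noise, $\kappa$ is real analytic in $\log\lambda$. As $\lambda\to\infty$, the weight $\omega_y$ with the smallest $a_y$ dominates all others. It belongs to the attacked tokens, for which $(i,j)=(d,0)$, so $\kappa\sim d\,a_y\omega_y>0$. As $\lambda\to0$, the clean tokens dominate and $\kappa\sim-d\,a_y\omega_y>0$. Hence $\kappa$ has finitely many zeros. By (2), the map $\lambda\mapsto p_A$ is strictly increasing, so only finitely many $p_A$ are exceptional. ∎
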